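\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\Kum}{{}_1F_1}

\title{Exact Results for the Joint Queue-Length Distribution of a Non-Preemptive Multi-Level Priority Queue with Abandonment and Level-Dependent Phase-Type Service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint queue-length distribution is determined for the $c$-server queue with Poisson arrivals and any number of non-preemptive priority levels, each served in order of arrival and each having its own phase-type service time and its own patience distribution. For arbitrary patience, the distribution is a mixture of independent Poisson laws. The transform of the mixing law is an ordered product with one matrix factor per level, and the factors are given recursively by Volterra series. This covers the steady state whenever the periods with all servers busy have finite mean, and the time-dependent law, in transform, from any start with a free server. When every level abandons at a positive exponential rate, the stationary probabilities are explicit series that need neither root finding nor truncation of the state space. The known generating function for two patient levels with equal service rates is a special case.

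\medskip\noindent
\emph{MSC classification:} Primary 90B22; secondary 60K25.
\end{abstract}

\section{Introduction}

The subject of this paper is the joint distribution of the queue lengths in a multi-server priority queue whose clients may give up waiting. Call centres and emergency departments are the usual examples. In both, the classes of client differ in urgency, in the service that they need, and in how long they are prepared to wait.

There are $c$ servers and $K$ levels, level $1$ being the highest. Clients of level $k$ arrive in a Poisson stream of rate $\lambda_k>0$. Each has a phase-type service time, without an atom at zero, and a patience time in $[0,\infty]$. Both distributions depend on $k$, and all these variables are independent. A client who finds a free server starts at once. Any other client waits, and leaves unserved if its patience runs out first. Service is never interrupted. A server that finishes takes the longest-waiting client of the highest level present. We write
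\[
S_k(x)\equiv\Pr(\text{patience at level $k$}>x),\qquad H_k(x)\equiv\int_0^x S_k(\xi)\,d\xi .
\]
Level $k$ is \emph{patient} if $S_k\equiv1$. It \emph{abandons at rate} $\theta_k$ if $S_k(x)=e^{-\theta_kx}$.

For patient clients, the mean waiting times go back to Cobham \cite{Cobham} and the waiting-time distributions for a common service rate to Davis \cite{Davis}. Cohen \cite{Cohen} found the probability generating function (PGF) of the queue lengths for two levels with a common exponential service rate. Zuk and Kirszenblat \cite{ZK1} extracted from it closed forms for the probability mass function (PMF), and named unequal service rates as a direction for further work. They later gave other two-level formulas \cite{ZK3} and the PGF for $K$ levels \cite{ZK2}, still for patient clients and a common rate. Two levels with unequal rates were analysed by Gail, Hantler and Taylor \cite{GHT} and, numerically, by Kao and Narayanan \cite{Kao}. Sleptchenko et al.\ \cite{Slep} treat any number of levels for one preemptive server.

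Abandonment without priorities is well understood for the M/M/$c$ queue \cite{BH} and the M/G/1 queue \cite{BBH}. The busy period of the latter was studied by Subba Rao \cite{Rao}, Boxma et al.\ \cite{BPSZ}, and Brandt and Brandt \cite{BB13}. Adan, Hathaway and Kulkarni \cite{AHK} obtained series solutions for two impatient classes served in a common order of arrival.

Less is known when both features are present. Brandt and Brandt \cite{BB04} treat a preemptive single server with an impatient high level. Iravani and Balc\i o\u{g}lu \cite{IB} and Sarhangian and Balc\i o\u{g}lu \cite{SB} derive waiting-time transforms for two levels. The multi-server priority model of \cite{SB} allows unequal patience but has a common service rate. Jouini and Roubos \cite{JR} obtain waiting-time transforms when the service and abandonment rates are both common. Two-level models have also been solved numerically on a truncated or finite state space \cite{Li,KOT}. We know of no explicit joint distribution for an unbounded multi-server priority queue in which every level abandons, even for $K=2$.

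The present work removes three restrictions of \cite{ZK1} together: two levels, a common exponential service rate, and infinite patience. The last two are also restrictions of \cite{ZK2}. Theorem~\ref{thm:general} gives the joint law for arbitrary patience distributions, through a recursion over the levels that in general involves a Laplace inversion at each step. Its stationary part assumes that the periods with all servers busy have finite mean, which always holds if the patience times do. Theorem~\ref{thm:series} assumes that every level abandons at a positive rate. No inversion is then needed, and the stationary PMF is an explicit series for every $K$, every $c$ and every load. For two such levels with a common exponential service rate, it reduces to a series of Kummer functions (Corollary~\ref{cor:two}).

Several ingredients are borrowed. Nested busy cycles are classical in priority queues \cite{Jaiswal}. The conditional Poisson property of Section~\ref{sec:model} is an analogue of the one found by Stanford, Taylor and Ziedins \cite{STZ} for accumulating priorities. Volterra equations for queues appear in \cite{BBH,Neuts}, and our barrier argument resembles the use of scale matrices in exit problems \cite{IP}. In the scalar case, the one-level step \eqref{eq:tauseries} is essentially the known busy-period formula for exponential patience \cite{Rao,BPSZ}. What we add is the factorization of the joint law over impatient levels, and the evaluation of its matrix factors.

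\section{Priority Queue with Abandonment}\label{sec:model}

A \emph{configuration} lists the number of servers in each phase of each level's service time. Let $\cC_\ell$ be the finite set of configurations with $\ell$ busy servers, let $\cC_<\equiv\bigcup_{\ell<c}\cC_\ell$, and let $Y(t)$ be the configuration at time $t$. The data of the model enter through the following matrices.
\begin{itemize}
\item $D$, indexed by $\cC_c\times\cC_{c-1}$, holds the rates of service completions.
\item $M$, indexed by $\cC_c\times\cC_c$, holds the rates of phase changes, with diagonal such that $M\one+D\one=\bzero$. It is invertible.
\item $B_k$, indexed by $\cC_{c-1}\times\cC_c$, is the stochastic matrix for beginning a level-$k$ service.
\item $\Lambda\equiv J\sum_k\lambda_kB_k$ holds the rates at which an arrival takes the last free server. Here $J$ consists of the columns, belonging to $\cC_{c-1}$, of the identity matrix on $\cC_<$.
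\item $\Gamma$ holds the rates of transitions within $\cC_<$, with diagonal such that $\Gamma\one+\Lambda\one=\bzero$.
\end{itemize}
For exponential service at rates $\mu_k$, a configuration is a vector $y=(y_1,\dots,y_K)$, and
\[
D_{y,y-e_k}=y_k\mu_k,\qquad M=-\operatorname{diag}\Bigl(\sum\nolimits_k y_k\mu_k\Bigr),\qquad (B_k)_{y,y+e_k}=1 .
\]
If all $\mu_k$ equal $\mu$, the number of busy servers can itself serve as the configuration in every argument below. Then $D=-M=c\mu$ and $B_k=1$ are scalars. Throughout, $\|\cdot\|$ is the maximum absolute row sum.

The queue is empty outside \emph{full-busy periods}, the intervals during which all servers are busy. Consider such a period beginning at time $0$. We reveal the arrivals only when a server needs them. Each level has a marker $\sigma_k$, initially $0$. At a completion time $t$, the levels are \emph{scanned} in the order $1,2,\dots$. A scan of level $k$ looks for the earliest level-$k$ client whose arrival time $u$ and patience $v$ satisfy $\sigma_k<u\le t<u+v$.
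\begin{itemize}
\item If there is one, it enters service, $\sigma_k$ moves to $u$, and no lower level is scanned.
\item If there is none, $\sigma_k$ moves to $t$, and we say that the completion \emph{passes} level $k$.
\end{itemize}
The period ends when a completion passes level $K$. At all times, every level-$k$ client who arrived by $\sigma_k$ has left the queue, and no later one has been served. The scans therefore implement the discipline. Let $A_k(t)\equiv t-\sigma_k(t)$ be the \emph{age} of level $k$, and let $Q_k(t)$ be its queue length.

By the \emph{history} we mean the path of the servers so far, together with the arrivals and patience times of each level up to its marker. We claim that, given the history, the $K$ marked arrival streams viewed from their markers are independent and have their original Poisson laws. This holds at time $0$. Between scans, the history gains only the progress of the services, which is independent of those streams. At a scan of level $k$, the time $t$ is already known, and the new marker is the first point of stream $k$ in a known set, capped at $t$. It is thus a stopping time of that stream, and the strong Markov property preserves the claim. Completion rates are bounded, so finitely many scans occur in finite time. By induction, the claim holds before every scan and at every fixed time.

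It follows that, given the history, the elapsed waiting times of the level-$k$ clients in the queue form a Poisson process of intensity $\lambda_kS_k(x)$ on $(0,A_k)$, independently over $k$. A scan selects the largest point. This proves the following.

\begin{lemma}\label{lem:poisson}
During a full-busy period, and given the history:
\begin{enumerate}
\item[(a)] a scan of level $k$ from age $a$ passes with probability $e^{-\lambda_kH_k(a)}$, and finds a client and leaves the age in $dx$ with probability $\lambda_kS_k(x)e^{-\lambda_k[H_k(a)-H_k(x)]}dx$, for $0<x<a$;
\item[(b)] at a fixed time, $Q_1,\dots,Q_K$ are independent Poisson variables with means $\lambda_kH_k(A_k)$.
\end{enumerate}
\end{lemma}

By (a), the pair $(Y,\bA)$, with $\bA\equiv(A_1,\dots,A_K)$, is a Markov process. By (b), it suffices to find its law.

\section{Product Representation}

For $0\le k\le K$, a \emph{$k$-cycle} starts with all servers busy and $A_1=\dots=A_k=0$. It ends at the first completion that passes levels $1,\dots,k$. Its length $T_k$ may be infinite. Thus a $0$-cycle ends at the first completion, and a $K$-cycle is a full-busy period. No level below $k$ is scanned inside a $k$-cycle, so the law of $(Y,A_1,\dots,A_k)$ during the cycle depends only on the starting configuration $y$.

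Let $F_k(dt)_{yy'}$ be the probability that $T_k\in dt$ and that the final completion leaves the configuration $y'\in\cC_{c-1}$. For real $\omega,s_1,\dots,s_k\ge0$, define
\begin{align*}
\tau_k(\omega)&\equiv\int_0^\infty e^{-\omega t}F_k(dt),\\
\Phi_k(\omega;s_1,\dots,s_k)_{yy'}&\equiv\E_y\int_0^{T_k}e^{-\omega t-\sum_{i\le k}s_iA_i(t)}\,1\{Y(t)=y'\}\,dt .
\end{align*}
Each $\tau_k(\omega)$ is substochastic, and
\begin{equation}\label{eq:seed}
\tau_0(\omega)=(\omega I-M)^{-1}D,\qquad \Phi_0(\omega)=(\omega I-M)^{-1}.
\end{equation}

A $k$-cycle is a succession of $(k-1)$-cycles, each followed by a scan of level $k$. If the scan finds a client, $B_k$ acts and another $(k-1)$-cycle begins. Otherwise the $k$-cycle ends. Let $0=t_0<t_1<\cdots$ be the starting times of these $(k-1)$-cycles, and set
\[
U_k(\omega;s)_{yy'}\equiv\E_y\sum_i e^{-\omega t_i-sA_k(t_i)}\,1\{Y(t_i)=y'\}.
\]
Inside the cycle that starts at $t_i$, we have $A_k(t_i+t)=A_k(t_i)+t$. The variable $s_k$ therefore acts on that cycle as an additional discount rate, and the strong Markov property gives
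\begin{equation}\label{eq:step}
\Phi_k(\omega;s_1,\dots,s_k)=U_k(\omega;s_k)\,\Phi_{k-1}(\omega+s_k;s_1,\dots,s_{k-1}).
\end{equation}
On iterating, we obtain
\begin{equation}\label{eq:product}
\Phi_K(\omega;\bs)=U_K(\omega_K;s_K)\cdots U_1(\omega_1;s_1)\,(\omega_0I-M)^{-1},\qquad \omega_k\equiv\omega+\sum_{i>k}s_i .
\end{equation}

We call the system \emph{stable} if $\max_y\E_yT_K<\infty$. If $\omega>0$, or if the system is stable, every $\Phi_k$ is finite. So is every $U_k$, by \eqref{eq:step}, because $\Phi_{k-1}$ has positive row sums.

Suppose that every mean patience time $H_k(\infty)$ is finite. Each scan of level $k$ then passes with probability at least $e^{-\lambda_kH_k(\infty)}$, so a $k$-cycle contains on average at most $e^{\lambda_kH_k(\infty)}$ cycles of order $k-1$. Hence
\[
\max_y\E_yT_K\le e^{\sum_k\lambda_kH_k(\infty)}\max_y\E_yT_0 ,
\]
and the system is stable at any load.

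It remains to join the full-busy periods together. Let the system start with a free server, with distribution $\alpha$ on $\cC_<$. For $\omega>0$, let the row vector $\hat\pi$ be the Laplace transform in time of the probabilities of the configurations in $\cC_<$. The discounted expected numbers of full-busy periods that begin and end, by configuration, are $\hat\pi\Lambda$ and $\hat\pi\Lambda\tau_K(\omega)$. Therefore
\[
\hat\pi=[\alpha+\hat\pi\Lambda\tau_K(\omega)J^{\sf T}](\omega I-\Gamma)^{-1}.
\]
The matrix $\Gamma+\Lambda\tau_K(\omega)J^{\sf T}$ is a subgenerator, so this equation has a unique solution. As an identity between row vectors on $\cC_c$, we find
\begin{equation}\label{eq:transient}
\int_0^\infty e^{-\omega t}\,\E\bigl[e^{-\bs\cdot\bA(t)};Y(t)=\cdot\,\bigr]dt
=\alpha\bigl[\omega I-\Gamma-\Lambda\tau_K(\omega)J^{\sf T}\bigr]^{-1}\Lambda\,\Phi_K(\omega;\bs).
\end{equation}

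Now let the system be stable. Watched only while a server is free, $Y$ is a finite Markov chain with generator $\Gamma+\Lambda\tau_K(0)J^{\sf T}$. The empty configuration can be reached from every state, so the left null vector of this generator is unique up to scale. Between successive emptyings of the system, the time with a free server and the number of full-busy periods both have finite mean. The system is therefore regenerative with a finite mean cycle. The cycle begins with an exponential interval, so a limiting law exists and equals the time average.

Let $\pi$ be the restriction of this law to $\cC_<$. Full-busy periods begin at the rates $\pi\Lambda$, and the renewal-reward theorem yields
\begin{gather}
\pi\bigl[\Gamma+\Lambda\tau_K(0)J^{\sf T}\bigr]=\bzero,\qquad \pi\one+\pi\Lambda\Phi_K(0;\bzero)\one=1,\label{eq:pi}\\
L(\bs)\equiv\E\bigl[e^{-\bs\cdot\bA};Y=\cdot\,\bigr]=\pi\Lambda\,\Phi_K(0;\bs).\label{eq:L}
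\end{gather}
The no-wait probability is $P_{\rm NW}=\pi\one$.

\section{Volterra Recurrence}

We now compute $\tau_k$ and $U_k$ from $F_{k-1}$. Fix $k$ and $\omega\ge0$, and write $\lambda,S,H,B$ for $\lambda_k,S_k,H_k,B_k$. Let
\[
\varphi(x)\equiv\int_{[0,x]}e^{-\omega t}F_{k-1}(dt),\qquad
(\cK h)(x)\equiv\lambda\int_0^xS(\xi)\,h(\xi)\,[I-B\varphi(x-\xi)]\,d\xi .
\]
Here $h$ is a matrix function whose columns are indexed by $\cC_{c-1}$. The operator $\cK$ commutes with left multiplication by a constant matrix. Since $\|I-B\varphi\|\le2$, induction on $n$ gives
\begin{equation}\label{eq:Kbound}
\|(\cK^nh)(x)\|\le\frac{[2\lambda H(x)]^n}{n!}\sup_{[0,x]}\|h\| .
\end{equation}
Hence, for bounded measurable $g$ on a finite interval, the equation $h=g+\cK h$ has the unique bounded solution $\sum_n\cK^ng$. We need two such solutions, of which the first is square:
\begin{equation}\label{eq:ZW}
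Z\equiv\sum_{n\ge0}\cK^nI,\qquad W\equiv\sum_{n\ge0}\cK^n\varphi .
\end{equation}

Fix $b>0$, and abort the $k$-cycle just before the first scan of level $k$ that would start from an age above $b$. Let $V(da)_{yy'}$ be the expected number of scans of level $k$ that are made from an age in $da\subset(0,b]$ with configuration $y'\in\cC_{c-1}$, a scan at time $t$ having weight $e^{-\omega t}$. This measure is finite, since each such scan passes with probability at least $e^{-\lambda H(b)}$. Put
\[
w(x)\equiv\int_{(x,b]}e^{-\lambda[H(a)-H(x)]}\,V(da),\qquad 0\le x\le b .
\]
This function is bounded, and $w(b)=0$. By Lemma~\ref{lem:poisson}(a), $w(0)$ is the contribution $\tau^{(b)}$ to $\tau_k(\omega)$ of the cycles that end without being aborted. By the same lemma, the scans that find a client and leave the age in $dx$ have weight $\lambda S(x)w(x)\,dx$.

Every scan after the first is preceded by a successful scan, the action of $B$, and a $(k-1)$-cycle. If $V_0$ denotes the contribution of the first scan, it follows that
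\[
V((0,x])=V_0((0,x])+\lambda\int_0^xS(\xi)w(\xi)B\varphi(x-\xi)\,d\xi .
\]
On the other hand, an exchange of the order of integration gives
\begin{align*}
\lambda\int_0^xS(\xi)w(\xi)\,d\xi
&=\int_{(0,b]}\Bigl(e^{-\lambda[H(a)-H(\min(a,x))]}-e^{-\lambda H(a)}\Bigr)V(da)\\
&=V((0,x])+w(x)-w(0).
\end{align*}
Eliminating $V$, we arrive at
\begin{equation}\label{eq:volterra}
w(x)=w(0)-V_0((0,x])+(\cK w)(x),\qquad 0\le x\le b .
\end{equation}
For the $k$-cycle, $V_0((0,x])=\varphi(x)$. Thus $w=\tau^{(b)}Z-W$ on $[0,b]$, and $w(b)=0$ becomes
\[
\tau^{(b)}Z(b)=W(b).
\]

To see that $Z(b)$ is invertible, run the same Markov process from a different start. At time $0$, let the configuration lie in $\cC_{c-1}$, let the higher ages be zero, and let level $k$ be scanned from age $b$. Stop at the first pass of level $k$, or abort as before. The derivation of \eqref{eq:volterra} is unchanged, but now $V_0=I\delta_b$. Call the resulting function $w^\circ$. Since $\cK$ annihilates a function supported on one point,
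\[
w^\circ(x)=w^\circ(0)Z(x)-I\cdot1\{x=b\}.
\]
At $x=b$ this reads $w^\circ(0)Z(b)=I$. The entries of $w^\circ(0)$ are discounted probabilities of stopping in the various configurations, so this matrix is substochastic. Hence
\begin{equation}\label{eq:inverse}
Z(b)\text{ is invertible},\qquad\|Z(b)^{-1}\|\le1 .
\end{equation}

Finally, let $b\to\infty$. Raising $b$ only adds scans, and each scan of the original cycle is counted once $b$ is large enough. By monotone convergence,
\begin{align}
\tau_k(\omega)&=\lim_{b\to\infty}W(b)Z(b)^{-1},\label{eq:tau}\\
U_k(\omega;s)&=I+\lambda_k\int_0^\infty e^{-sx}S_k(x)\bigl[\tau_k(\omega)Z(x)-W(x)\bigr]B_k\,dx .\label{eq:U}
\end{align}
The term $I$ comes from the cycle that starts at $t_0=0$, and the bracket is non-negative. We have proved the first main result.

\begin{theorem}\label{thm:general}
Let $K$ and $c$ be arbitrary, with level-dependent phase-type service times and arbitrary level-dependent patience distributions.
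\begin{enumerate}
\item[(i)] While all servers are busy, the queue lengths are, given $(Y,\bA)$, independent Poisson variables with means $\lambda_kH_k(A_k)$.
\item[(ii)] If the system starts with a free server, the time-dependent law of $(Y,\bA)$ is given by \eqref{eq:transient} for all $\omega>0$. If the system is stable, its stationary law is given by \eqref{eq:pi} and \eqref{eq:L}. The system is stable whenever all patience times have finite mean.
\item[(iii)] The matrix $\Phi_K$ in these formulas is the ordered product \eqref{eq:product}. Starting from \eqref{eq:seed}, the matrices $\tau_k$ and $U_k$ are given by \eqref{eq:tau} and \eqref{eq:U}, where the series \eqref{eq:ZW} are formed from the measure $F_{k-1}$ whose Laplace transform is $\tau_{k-1}$.
\end{enumerate}
\end{theorem}

\section{Exponential Patience}

In this section, each level $k$ abandons at a rate $\theta_k>0$, and $\eta_k\equiv\lambda_k/\theta_k$. The recurrence then closes on the transforms, so that $F_{k-1}$ is never needed.

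\subsection{Recurrence}

For $v\ge0$, define $\Pi_{k,0}(v)\equiv I$ and
\begin{equation}\label{eq:Pi}
\Delta_k(v)\equiv I-B_k\tau_{k-1}(v),\qquad
\Pi_{k,n}(v)\equiv\Delta_k(v+(n-1)\theta_k)\cdots\Delta_k(v+\theta_k)\Delta_k(v).
\end{equation}
Then $\|\Pi_{k,n}\|\le2^n$. We again suppress $k$ where convenient, and use a hat for the Laplace transform in $x$. By \eqref{eq:Kbound}, both $Z$ and $W$ are bounded by $e^{2\eta_k}$. The transform of $I-B\varphi$ is $\Delta(\omega+s)/s$. For $s>0$, the equations $Z=I+\cK Z$ and $W=\varphi+\cK W$ therefore become
\begin{align*}
s\hat Z(s)&=I+\lambda\hat Z(s+\theta)\Delta(\omega+s),\\
s\hat W(s)&=\tau_{k-1}(\omega+s)+\lambda\hat W(s+\theta)\Delta(\omega+s).
\end{align*}
After $n$ iterations, the remainder is at most $(2\lambda)^ne^{2\eta_k}/[s(s+\theta)\cdots(s+n\theta)]$, which tends to zero. Thus
\begin{equation}\label{eq:hats}
\hat Z(s)=\sum_{n\ge0}\frac{\lambda^n\,\Pi_n(\omega+s)}{s(s+\theta)\cdots(s+n\theta)},\qquad
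\hat W(s)=\sum_{n\ge0}\frac{\lambda^n\,\tau_{k-1}(\omega+s+n\theta)\,\Pi_n(\omega+s)}{s(s+\theta)\cdots(s+n\theta)} .
\end{equation}
By dominated convergence in the two Volterra equations, $Z$ and $W$ have the limits
\[
Z(\infty)=I+\lambda\hat Z(\theta)\Delta(\omega),\qquad W(\infty)=\tau_{k-1}(\omega)+\lambda\hat W(\theta)\Delta(\omega).
\]
The matrices $Z(b)^{-1}$ are bounded by \eqref{eq:inverse}, and any limit point of them is an inverse of $Z(\infty)$. Hence $\|Z(\infty)^{-1}\|\le1$, and \eqref{eq:tau} becomes
\begin{equation}\label{eq:tauseries}
\tau_k(\omega)=\Biggl[\sum_{n\ge0}\frac{\eta_k^n}{n!}\,\tau_{k-1}(\omega+n\theta_k)\,\Pi_{k,n}(\omega)\Biggr]
\Biggl[\sum_{n\ge0}\frac{\eta_k^n}{n!}\,\Pi_{k,n}(\omega)\Biggr]^{-1}.
\end{equation}
Likewise, \eqref{eq:U} reads $U_k(\omega;s)=I+\lambda[\tau_k(\omega)\hat Z(s+\theta)-\hat W(s+\theta)]B$. At $s=j\theta_k$, with $j=0,1,2,\dots$, substitution of \eqref{eq:hats} gives
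\begin{equation}\label{eq:Useries}
U_k(\omega;j\theta_k)=I+\sum_{n\ge1}\frac{j!\,\eta_k^n}{(j+n)!}
\bigl[\tau_k(\omega)-\tau_{k-1}(\omega+(j+n)\theta_k)\bigr]\,\Pi_{k,n-1}(\omega+(j+1)\theta_k)\,B_k .
\end{equation}

\subsection{Series Representation}

The Poisson mean in Theorem~\ref{thm:general}(i) is now $\eta_k(1-e^{-\theta_kA_k})$. Its PGF has the expansion
\[
e^{\eta(z-1)(1-e^{-\theta A})}=\sum_{j\ge0}e^{-j\theta A}\,e^{\eta(z-1)}\frac{\eta^j(1-z)^j}{j!}.
\]
The coefficient of $z^n$ in the factor multiplying $e^{-j\theta A}$ is the Poisson--Charlier function
\begin{equation}\label{eq:psi}
\psi(n,j;\eta)\equiv e^{-\eta}\sum_{i=0}^{\min(n,j)}\frac{(-1)^i\,\eta^{n+j-i}}{i!\,(n-i)!\,(j-i)!},
\qquad\text{and}\qquad \sum_{n\ge0}|\psi(n,j;\eta)|\le\frac{(2\eta)^j}{j!}.
\end{equation}
We multiply over the levels and take expectations. The bound in \eqref{eq:psi} justifies doing so term by term, and we reach the second main result.

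\begin{theorem}\label{thm:series}
Let $K$ and $c$ be arbitrary, with level-dependent phase-type service times, and let each level $k$ abandon at a rate $\theta_k>0$. For all arrival rates the system is stable, and the stationary joint PMF of the queue lengths is
\begin{equation}\label{eq:pmf}
P(\bn)=P_{\rm NW}\,\delta_{\bn\bzero}+\sum_{j_1,\dots,j_K\ge0}\ell(\bj)\prod_{k=1}^K\psi(n_k,j_k;\eta_k).
\end{equation}
The series converges absolutely. With $\omega_k\equiv\sum_{i>k}j_i\theta_i$, its coefficients are
\begin{equation}\label{eq:ell}
\ell(\bj)=\pi\Lambda\,U_K(\omega_K;j_K\theta_K)\cdots U_1(\omega_1;j_1\theta_1)\,(\omega_0I-M)^{-1}\one\;\in[0,1].
\end{equation}
The matrices $\tau_k$ and $U_k$ are given by \eqref{eq:seed}, \eqref{eq:Pi}, \eqref{eq:tauseries} and \eqref{eq:Useries}. The vector $\pi$ is the unique solution of the finite linear system \eqref{eq:pi}, and $P_{\rm NW}=\pi\one$.
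\end{theorem}

Omitting the final $\one$ in \eqref{eq:ell} resolves the series by server configuration. The factorial moments of a Poisson variable are the powers of its mean, so the joint factorial moments are finite combinations of the same coefficients. For $\bn\ne\bzero$,
\[
\E\prod_kQ_k(Q_k-1)\cdots(Q_k-n_k+1)=\sum_{\bj\le\bn}\ell(\bj)\prod_k(-1)^{j_k}\binom{n_k}{j_k}\eta_k^{n_k}.
\]
In particular, the fraction of level-$k$ clients who abandon is $\theta_k\E Q_k/\lambda_k=\ell(\bzero)-\ell(e_k)$.

\subsection{Evaluation}

Keep the terms with $n\le N$ in \eqref{eq:tauseries} and \eqref{eq:Useries}, and those with $j_1+\dots+j_K\le N$ in \eqref{eq:pmf}. In \eqref{eq:pi}, drop one of the homogeneous equations. As these equations sum to zero, the exact system that remains is square and non-singular. Let $\bar\eta\equiv\sum_k\eta_k$ and $\varepsilon_N\equiv(2\bar\eta)^N/N!$. The constants implied below depend only on the model.

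Since $\|\Pi_{k,n}\|\le2^n$ and $j!/(j+n)!\le1/n!$, the discarded parts of the series in \eqref{eq:tauseries} and \eqref{eq:Useries} are $O(\varepsilon_N)$, uniformly in $\omega$ and $j$. Also $\|U_k\|\le e^{2\eta_k}$.

Suppose that $\tau_{k-1}$ has been computed with a uniform error $\delta\le1$. The $n$th term of either series in \eqref{eq:tauseries} has at most $n+1$ matrix factors, each of norm at most $3$. It therefore changes by at most $(n+1)(3\eta_k)^n\delta/n!$. Because $\|Z(\infty)^{-1}\|\le1$, the error in $\tau_k$ is uniformly $O(\delta+\varepsilon_N)$ once this quantity is small. The same termwise estimate then applies to $U_k$.

By induction on $k$, all $\tau_k$ and $U_k$ have error $O(\varepsilon_N)$. So has $\pi$, and so, uniformly, has $\ell(\bj)$, since $\|(\omega_0I-M)^{-1}\|\le\|M^{-1}\|$. By \eqref{eq:psi}, the weights in \eqref{eq:pmf} have absolute sum at most $e^{2\bar\eta}$ over all $\bn$ and $\bj$, and the discarded ones have absolute sum $O(\varepsilon_N)$.

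Finally, $\tau_k$ is needed only at the points $\sum_{i>k}j_i\theta_i$ with $0\le j_i\le2N$, and each truncated series costs $O(N)$ matrix operations. We have shown the following.

\begin{proposition}\label{prop:error}
Fix a model as in Theorem~\ref{thm:series}. For all sufficiently large $N$, the truncated formulas give an approximation $P_N$ with
\[
\sum_{\bn}|P_N(\bn)-P(\bn)|\le C\,\frac{(2\bar\eta)^N}{N!},
\]
where $C$ depends only on the model. Its coefficients $\ell(\bj)$ require $O(N^{K+1})$ matrix operations.
\end{proposition}

The bound covers all queue lengths at once. The constant $C$ can be large, and the series have terms of both signs, so extended precision may be needed when $\bar\eta$ is large.

\section{Special Cases}

In this section all service times are exponential with a common rate $\mu$. We take $c\mu=1$, so that $\lambda_k$ equals the level traffic intensity $r_k$, and put $r\equiv\sum_kr_k$. The quantities $\tau_k$, $U_k$ and $\Phi_k$ are scalars. By \eqref{eq:L}, the transform of $\bA$, given that all servers are busy, is $\Phi_K(0;\bs)/\E T_K$.

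\subsection{Two Impatient Levels}

Let $K=2$ and $\theta_1,\theta_2>0$. As in \cite{ZK1}, let $f(n,m)$ be the probability of $n$ low-priority and $m$ high-priority clients in the queue, given that all servers are busy. Define
\[
\cM_i(\omega)\equiv\Kum\Bigl(\frac{\omega}{\theta_1};\frac{1+\omega}{\theta_1}+i;\eta_1\Bigr).
\]
Since $\tau_0(v)=1/(1+v)$, the product $\Pi_{1,n}(\omega)$ is the ratio $(\omega/\theta_1)_n/((1+\omega)/\theta_1)_n$ of rising factorials. Hence \eqref{eq:tauseries} gives $\tau_1=\cM_1/[(1+\omega)\cM_0]$.

During a $1$-cycle, $Q_1$ is a birth--death chain with birth rate $r_1$ and death rate $1+i\theta_1$ in state $i$. A death in state $0$ ends the cycle. The passage from $i$ to $i-1$ is distributed as a $1$-cycle with total service rate $1+i\theta_1$. By the same calculation, its transform is
\[
q_i=\frac{1+i\theta_1}{1+\omega+i\theta_1}\cdot\frac{\cM_{i+1}}{\cM_i}.
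\]
Let $\gamma_m(\omega)$ be the expected discounted time that a $1$-cycle spends with $Q_1=m$. The cycle ends at unit rate from state $0$, so $\gamma_0=\tau_1=q_0$. Starting instead from $m$, the discounted time in state $0$ is $q_m\cdots q_1\gamma_0$. By reversibility, $\gamma_m$ is this quantity multiplied by $r_1^m/\prod_{i=1}^m(1+i\theta_1)$. Thus
\begin{equation}\label{eq:gamma}
\gamma_m(\omega)=\frac{r_1^m}{\prod_{i=0}^m(1+\omega+i\theta_1)}\cdot\frac{\cM_{m+1}(\omega)}{\cM_0(\omega)}.
\end{equation}
For the low level, $\tau_2(0)=1$, and \eqref{eq:Useries} becomes a series of positive terms:
\begin{equation}\label{eq:u}
u_j\equiv U_2(0;j\theta_2)=\sum_{i\ge0}\frac{j!\,\eta_2^i}{(j+i)!}\prod_{l=1}^i\bigl[1-\gamma_0((j+l)\theta_2)\bigr].
\end{equation}
The argument for \eqref{eq:step} applies with any non-negative function of $A_1$ in place of $e^{-s_1A_1}$. Taking the conditional probability that $Q_1=m$, we get
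\[
\E\int_0^{T_2}e^{-j\theta_2A_2(t)}\,1\{Q_1(t)=m\}\,dt=u_j\,\gamma_m(j\theta_2).
\]
Summation over $m$ at $j=0$ gives $\E T_2$. Expanding the low level as in Theorem~\ref{thm:series} gives the counterpart, with abandonment, of the joint PMF of \cite{ZK1}.

\begin{corollary}\label{cor:two}
For two levels with a common exponential service rate, $c\mu=1$, and abandonment rates $\theta_1,\theta_2>0$,
\begin{equation}\label{eq:two}
f(n,m)=\frac{1}{\E T_2}\sum_{j\ge0}\psi(n,j;\eta_2)\,u_j\,\gamma_m(j\theta_2),\qquad
\E T_2=u_0\cdot\Kum(1;1+1/\theta_1;\eta_1),
\end{equation}
where $\psi$, $\gamma_m$ and $u_j$ are given by \eqref{eq:psi}, \eqref{eq:gamma} and \eqref{eq:u}.
\end{corollary}

\subsection{Patient Clients}

Let all levels be patient, with $r<1$. Then $T_K$ is an M/M/1 busy period, of mean $1/(1-r)$, so the system is stable. Since $H_k(x)=x$, the PGF of the queue lengths is the transform of $\bA$ at $s_k=r_k(1-z_k)$.

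The function $w=\tau_k(\omega)Z-W$ is integrable, by \eqref{eq:U} and stability. It satisfies $w=\tau_k(\omega)-\varphi+\cK w$, which is now a convolution equation. Its Laplace transform reads
\[
\hat w(s)\bigl[s-r_k+r_k\tau_{k-1}(\omega+s)\bigr]=\tau_k(\omega)-\tau_{k-1}(\omega+s).
\]
As $U_k=1+r_k\hat w$, we find, for $0\le z<1$ and wherever the denominator is non-zero,
\[
U_k(\omega;r_k(1-z))=\frac{\tau_k(\omega)-z}{\tau_{k-1}(\omega+r_k(1-z))-z}.
\]
Each $\tau_k$ with $k\ge1$ is an M/M/1 busy-period transform. Thus \eqref{eq:product} expresses the PGF as a product of algebraic factors, as first found in \cite{ZK2}.

For $K=2$, let $p$ and $z$ mark the low and high levels. Let $\zeta_-<\zeta_+$ be the roots of $\zeta^2-(1+r-r_2p)\zeta+r_1=0$. Then $\tau_2(0)=1$ and $\tau_1(r_2(1-p))=1/\zeta_+$. The factor $U_2$ and the remaining factors of \eqref{eq:product} are, respectively,
\[
\frac{\zeta_+(1-p)}{1-p\zeta_+}\qquad\text{and}\qquad
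\frac{1/\zeta_+-z}{(1-\zeta_+z)(1-\zeta_-z)}=\frac{1}{\zeta_+(1-\zeta_-z)} .
\]
Multiplying by $1-r$ and taking the coefficient of $z^m$, we obtain
\[
\sum_{n\ge0}p^nf(n,m)=\frac{(1-r)(1-p)}{1-p\zeta_+}\,\zeta_-^m .
\]
This is Cohen's PGF, whose Taylor coefficients are the closed forms of \cite{ZK1}.

\section{Analytical Tests}

The following exact checks are not part of the proofs. No numerical experiments are reported.

\subsection{Normalization Test}

Integration of $e^{-\omega t}$ over a cycle gives $\omega\Phi_k(\omega;\bzero)\one=\one-\tau_k(\omega)\one$. By \eqref{eq:step}, the matrix $U_k(\omega;0)$ must therefore map $\one-\tau_{k-1}(\omega)\one$ to $\one-\tau_k(\omega)\one$. Now $B_k[\one-\tau_{k-1}(\omega)\one]=\Delta_k(\omega)\one$, so \eqref{eq:Useries} gives the image as
\[
\one-\tau_{k-1}\one+\tau_k[Z(\infty)-I]\one-[W(\infty)-\tau_{k-1}]\one .
\]
This equals $\one-\tau_k\one$ by \eqref{eq:tauseries}, as required. The check applies to unequal service rates, and it depends on the order of the matrix factors.

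\subsection{Aggregation Test}

In Corollary~\ref{cor:two}, let $\theta_1=\theta_2=\theta$, and put $h(x)\equiv\Kum(1;1+1/\theta;x)$. The total queue length is then a birth--death chain, for which $\E T_2=h(\eta_1+\eta_2)$. From \eqref{eq:tauseries},
\[
1-\tau_1(l\theta)=\frac{l}{l+1/\theta}\cdot\frac{\Kum(l+1;l+1+1/\theta;\eta_1)}{\Kum(l;l+1/\theta;\eta_1)}=\frac{h^{(l)}(\eta_1)}{h^{(l-1)}(\eta_1)},\qquad l\ge1 .
\]
The products in $u_0$ telescope, and \eqref{eq:two} gives $\E T_2=\sum_i\eta_2^ih^{(i)}(\eta_1)/i!$. By Taylor's theorem this is the required value.

\subsection{Balance Test}

The PMF of Corollary~\ref{cor:two} must satisfy
\begin{align*}
(1+r+m\theta_1+n\theta_2)f(n,m)={}&r_1f(n,m-1)+[1+(m+1)\theta_1]f(n,m+1)\\
&+r_2f(n-1,m)+(n+1)\theta_2f(n+1,m)\\
&+\delta_{m0}\,[f(n+1,0)+\delta_{n0}f(0,0)].
\end{align*}
The factors $\gamma_m=\gamma_m(j\theta_2)$ and $\psi_n=\psi(n,j;\eta_2)$ obey
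\begin{align*}
(1+r_1+m\theta_1+j\theta_2)\gamma_m&=r_1\gamma_{m-1}+[1+(m+1)\theta_1]\gamma_{m+1}+\delta_{m0},\\
(r_2+n\theta_2-j\theta_2)\psi_n&=r_2\psi_{n-1}+(n+1)\theta_2\psi_{n+1}.
\end{align*}
Every term of \eqref{eq:two} therefore satisfies the equations with $m\ge1$. Those with $m=0$ reduce to
\[
\sum_j\psi(n,j;\eta_2)u_j=\E T_2\,[f(n+1,0)+\delta_{n0}f(0,0)].
\]
Let $X(z)$ and $G(z)$ be the generating functions of the left-hand side and of $\E T_2\,f(n,0)$. We have $\gamma_0(0)=1$, and \eqref{eq:u} gives $u_{j-1}=1+(\eta_2/j)[1-\gamma_0(j\theta_2)]u_j$ for $j\ge1$. Comparing powers of $1-z$, after division by $e^{\eta_2(z-1)}$, we obtain $zX(z)=G(z)+z-1$. Hence $G(0)=1$ and $X(z)=[G(z)-G(0)]/z+G(0)$, which is the required identity.

\section{Conclusions}

For Poisson arrivals and phase-type service, the queue lengths of a non-preemptive multi-server priority queue are mixed Poisson, and the transform of the mixing law factorizes over the levels, whatever the patience distributions. When every level abandons at a positive exponential rate, this yields an explicit series for the joint PMF, for any number of levels and for unequal service rates.

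Two limitations remain. For general patience, the recursion passes through a Laplace inversion at each level. Also, the matrices grow with the number of configurations, which is $\binom{c+K-1}{K-1}$ when all servers are busy and the exponential rates are distinct. A form of the series with positive terms would be useful when abandonment is slow.

\end{document}
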